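# How Much Is Focus Worth? The Limits of Increasing Returns to Treatment When Budgets Are Tight

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anderson, Laxminarayan, and Salant showed that a health authority facing independent SIS infections, constant marginal treatment costs, and tight annual budgets should spend each budget on one group. This paper bounds what that advice is worth and how much convexity in treatment costs it can survive. Call budgets $w$-tight if any one group could absorb $1/w$ times the treatment they buy; $w=1$ is the original assumption. Social cost is concave in treatment, but I show that it is convex in a nearly logarithmic function of the treatment shortfall, for every horizon and discount factor. An example shows that the logarithm cannot be improved. For $w<1$ this gives three bounds, each sharp in the limit of short periods. Two assume constant marginal costs and bound the loss from equal division among identical groups and from marginal analysis among arbitrary groups. The third gives the elasticity of marginal cost that makes the problem convex, which tends to $w/(1-w)$. For $w=1$, I give an instance in which a sufficiently patient authority begins by focusing completely under any smooth convex cost whose marginal cost at zero is positive. For a fixed discount factor, and initial infection no lower than the full-treatment steady state, I find the exact uniform cost curvature that guarantees convexity. It is infinite above an explicit discount factor.

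## 1 Introduction

Agencies that pay for the treatment of infectious disease usually spread their money over many populations. Anderson, Laxminarayan, and Salant (2010, 2012), henceforth ALS, showed that this practice can be a mistake. In the susceptible-infected-susceptible (SIS) model, a cure prevents more future illness where fewer people are sick, so treatment has increasing returns. If marginal treatment costs are constant and the budget can never cover all the sick in any group, each year's budget should go to a single group.

An agency asked to leave whole populations untreated will want to know how much it stands to gain. It will also ask whether the advice holds when patients become more expensive to reach as a program grows. The concavity argument of ALS answers neither question, because it gives the sign of the returns to scale and not their size. Gersovitz and Hammer (2004) suggest that steeply rising marginal costs should make optimal treatment interior, and ALS (2010, footnote 2) leave open how steep the rise must be.

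In this paper I bound the increasing returns and construct an example that approaches the bound. Budgets are *$w$-tight* if any one group could be given $1/w$ times the treatment they buy, period after period, without running out of patients. The bound involves $w$ and a constant $K>1$ that tends to 1 as periods become short. It does not involve the horizon, the discount factor, or the time pattern of the budgets. For $w<1$ it has three consequences, stated here with the limiting values of their constants.

1. With constant marginal costs and $R$ groups that are identical, including in initial infection, equal division does as well as the optimum if its budget is larger by the factor $R[1-(1-w)^{1/R}]/w$.
2. With constant marginal costs and arbitrary groups, every plan satisfying the first-order conditions does as well as the best plan that has the fraction $[1-(1-w)^{1-w}]/w$ of the budget.
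3. Social cost is convex in spending if the elasticity of marginal treatment cost is at least $w/(1-w)$.

None of these limiting constants can be improved, at any period length, for any disease that spreads when untreated but could be eliminated by universal treatment.

The third threshold diverges at $w=1$, the case ALS consider. There I give an instance, with a constant budget, in which focus survives any smooth convex cost with positive marginal cost at zero. A sufficiently patient authority with a long horizon treats only one group for as many initial periods as one likes. When the discount factor is instead held fixed, and infection starts no lower than the full-treatment steady state, the required curvature of treatment costs has a closed form. It is infinite when the discount rate is below roughly twice the fastest rate at which a small addition to infection can grow.

A logarithm appears because the best case for focus is an outbreak that the authority can almost contain. The infections it fails to cover grow exponentially, so each halving of the shortfall postpones the epidemic by about the same length of time. The main theorem says that, up to the constant $K$, no situation has stronger increasing returns than this one.

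Earlier work is mainly concerned with the form of the optimal policy. Goldman and Lightwood (2002) and Rowthorn and Toxvaerd (2012) study the destabilizing effect of treatment in one population, and Rowthorn, Laxminarayan, and Gilligan (2009) study two connected populations. Brandeau, Zaric, and Richter (2003) characterize, in certain cases, the allocation of prevention funds among independent populations. Duijzer et al. (2018) analyze returns to vaccination in the SIR model. To my knowledge, this literature contains no bound on the returns to SIS treatment that is uniform in the horizon, and no sharp answer to the question about cost convexity.

The technical contribution is a change of variables that reverses the curvature found by ALS. Logarithmic convexity of positive linear systems goes back to Kingman (1961). Preciado et al. (2014) use it, also with a shortfall variable, to choose constant curing rates that optimize the decay rate of a linearized epidemic. Here the object is the total cost along the nonlinear path, and the controls are numbers of patients that vary over time. The proof uses a storage function in the sense of Willems (1972). Measuring a policy's loss by the extra resources that offset it follows a practice in computer science (see Roughgarden and Tardos 2002).

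Section 2 proves the bound and constructs the example. Section 3 applies them to constant marginal costs and section 4 to rising marginal costs. Section 5 concludes.

## 2 The health authority's problem

### 2.1 Assumptions

There are $R\ge2$ groups, which do not infect one another. I drop the group index $i$ when discussing a single group. If $F_t\in[0,I_t]$ of its $I_t$ infected members are treated in period $t$, then

$$I_{t+1}=\Gamma(I_t)-\alpha F_t,\qquad \Gamma(I)=(1-\mu)I+\theta\frac IN(N-I)=(1+r)I-bI^2, \tag{1}$$

where $r=\theta-\mu$ and $b=\theta/N$. Here $N$ is the population, and $\theta$, $\mu$, and $\alpha$ are the rates of transmission, spontaneous recovery, and cure. As in ALS, all are positive and $\mu+\theta+\alpha<1$. On $[0,N]$, therefore,

$$\alpha<a_-\le\Gamma'(I)\le a_+,\qquad a_\pm=1-\mu\pm\theta,$$

and infection stays in $[0,N]$. Define

$$K=\max_i\sqrt{a_+^i/a_-^i}.$$

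Shortening the period scales $\mu$, $\theta$, and $\alpha$ toward zero and sends $K$ to 1.

Treating $F$ people in group $i$ costs $c^i(F)$. Each $c^i$ is continuously differentiable, convex, and strictly increasing on $[0,\infty)$, with $c^i(0)=0$. ALS take $c^i(F)=p^iF$. The budget constraints are

$$\sum_i c^i(F^i_t)\le M_t,\qquad t=1,\dots,T-1.$$

A period is *funded* if $M_t>0$. Other periods involve no decision and are omitted from sums over decisions. Fix $w\in(0,1]$.

**Assumption 1 ($w$-tight budgets).** *For each group, let $\bar F_t=c^{-1}(M_t)/w$, and let $\bar I_t$ solve (1) with treatments $\bar F_t$ and $\bar I_1=I_1$. Then $\bar F_t\le\bar I_t$ for $t=1,\dots,T-1$.*

With $w=1$ and linear costs this is Assumption 1 of ALS. I call $(\bar F,\bar I)$ the *reference path*, $\Delta_t=\bar F_t-F_t$ the *shortfall*, and $f_t=F_t/\bar F_t$ the *intensity* of treatment. An affordable plan has $f_t\le w$. Because $\Gamma$ is increasing, any plan with $0\le F\le\bar F$ satisfies $I_t\ge\bar I_t\ge F_t$, so it never runs out of patients.

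The number $w$ is not a coverage rate. With linear costs, the smallest admissible $w$ is the ratio of the actual budgets to the largest multiple of them that the ALS assumption allows.

### 2.2 Cost-minimization problem

The authority minimizes $\sum_iJ^i$, where

$$J=s\sum_{t=1}^T\delta^{t-1}I_t,$$

$s>0$ is the group's social cost per infection, and $\delta\in(0,1)$ is the discount factor. An optimal plan exists by compactness.

Along a given path, put $a_t=\Gamma'(I_t)$ and

$$\lambda_T=1,\qquad\lambda_t=1+\delta a_t\lambda_{t+1}.$$

If $x_1=0$ and $x_{t+1}=a_tx_t+u_t$, then $\sum_{t\le T}\delta^{t-1}x_t=\sum_{t<T}\delta^t\lambda_{t+1}u_t$. Now perturb treatment in a direction $v$. The first derivative of $I_t$ is $-z_t$, where

$$z_1=0,\qquad z_{t+1}=a_tz_t+\alpha v_t. \tag{2}$$

The second derivative satisfies the same recursion with forcing term $-2bz_t^2$. Hence the marginal benefit of treatment and the curvature of social cost are

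$$\pi_t\equiv-\frac{\partial J}{\partial F_t}=s\alpha\delta^t\lambda_{t+1}>0,\qquad Q(v)\equiv-D^2J[v,v]=2bs\sum_{t<T}\delta^t\lambda_{t+1}z_t^2. \tag{3}$$

The inequality $Q\ge0$ is the concavity behind the ALS result. The task is to bound $Q$ from above.

A plan obeys the *marginal rule* if, in every funded period, it exhausts the budget and there is a number $\ell_t$ such that

$$\pi^i_t\le\ell_t\,c^{i\prime}(F^i_t)\quad\text{for all }i,\text{ with equality if }F^i_t>0. \tag{4}$$

These are the Kuhn–Tucker conditions. Every optimal plan satisfies them, but other plans may do so too.

### 2.3 Continuous-time problem

The undiscounted continuous-time model, $\dot I=rI-bI^2-\alpha F$, shows what to expect. It is not used in any later proof.

The gap $d=I-\bar I$ solves the Riccati equation $\dot d=(r-2b\bar I)d-bd^2+\alpha\Delta$. The classical substitution $X=\exp(b\int_0^td)$, $Y=dX$ makes it linear:

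$$\dot X=bY,\qquad\dot Y=(r-2b\bar I)Y+\alpha\Delta X,\qquad X(0)=1,\ Y(0)=0.$$

Solving for $Y$ with an integrating factor and iterating expresses $X(T)$ as a sum of integrals of products $\Delta(t_1)\cdots\Delta(t_j)$ with nonnegative weights. By Hölder's inequality, $\log X(T)=b\int_0^Td$ is convex in the function $\log\Delta$. So the cost of infection is convex in the logarithm of the shortfall.

### 2.4 Discrete-time problem of any length

Return to (1). For a plan with $0\le F\le\bar F$, let $d_t=I_t-\bar I_t\ge0$ and $\sigma_t=\Gamma'\big((I_t+\bar I_t)/2\big)$. Since $\Gamma$ is quadratic,

$$\sigma_t=a_t+bd_t\le a_+,\qquad d_{t+1}=\sigma_td_t+\alpha\Delta_t. \tag{5}$$

The first step is to show that a cure can be very valuable only near the reference path.

**Theorem 1.** *Under Assumption 1, every plan with $0\le F\le\bar F$ satisfies $bd_t\lambda_t\le a_+$ for all $t$.*

*Proof.* At $T$ we have $bd_T=\sigma_T-a_T\le a_+$. If the claim holds at $t+1$, then (5) gives $bd_t\lambda_{t+1}\le a_+/\sigma_t$. Therefore

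$$bd_t\lambda_t\le bd_t+a_t\frac{a_+}{\sigma_t}\le(bd_t+a_t)\frac{a_+}{\sigma_t}=a_+.\qquad\square$$

For $\kappa\ge0$ and $f\in[0,1)$, define

$$\varphi_\kappa(f)=\int_0^f(1-u)^{-\kappa}\,du.$$

This function is increasing and convex, and it vanishes at zero. In particular, $\varphi_1(f)=-\log(1-f)$. The next theorem is the main bound.

**Theorem 2.** *Under Assumption 1, at every plan with intensities in $[0,1)$,*

$$Q(v)\le K\sum_t\frac{\pi_tv_t^2}{\Delta_t}\quad\text{for all }v. \tag{6}$$

*Equivalently, $J$ is convex in the variables $e_t=\varphi_K(f_t)$. For any two such plans $f$ and $\hat f$, with $\pi_t$ evaluated at $f$,*

$$J(\hat f)\ \ge\ J(f)-\sum_t\pi_t\bar F_t(1-f_t)^K\big[\varphi_K(\hat f_t)-\varphi_K(f_t)\big]. \tag{7}$$

*Proof.* If $d_t=0$, no earlier period is funded, so $z_t=0$. If $\Delta_t=0$, period $t$ is unfunded, so $v_t=0$. Read the resulting ratios $0/0$ as zero. By (2), (5), and the Cauchy–Schwarz inequality,

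$$\frac{z_{t+1}^2}{d_{t+1}}\le\frac{a_t^2z_t^2}{\sigma_td_t}+\frac{\alpha v_t^2}{\Delta_t}. \tag{8}$$

Theorem 1 at $t+1$, together with (5), implies $1\ge\delta\lambda_{t+1}bd_t\sigma_t/a_+$. Hence

$$\lambda_t-\delta\lambda_{t+1}\frac{a_t^2}{\sigma_t}=1+\delta\lambda_{t+1}bd_t\frac{a_t}{\sigma_t}\ \ge\ \delta\lambda_{t+1}bd_t\left(\frac{\sigma_t}{a_+}+\frac{a_t}{\sigma_t}\right)\ \ge\ \frac2K\,\delta\lambda_{t+1}bd_t, \tag{9}$$

because the term in parentheses is at least $2\sqrt{a_t/a_+}\ge2/K$.

Put $E_t=\delta^{t-1}\lambda_tz_t^2/d_t$. Multiplying (8) by $\delta^t\lambda_{t+1}$ and applying (9) gives

$$E_{t+1}+\frac{2b}K\delta^t\lambda_{t+1}z_t^2\le E_t+\frac{\pi_tv_t^2}{s\Delta_t}.$$

Sum over $t<T$. Since $E_1=0$ and $E_T\ge0$, inequality (6) follows from (3).

Next, $dF_t/de_t=\bar F_t(1-f_t)^K$, so $d^2F_t/de_t^2=-K(dF_t/de_t)^2/\Delta_t$. Along a straight line in the variables $e$, let $v$ be the velocity of $F$. The second derivative of $J$ along the line is $K\sum_t\pi_tv_t^2/\Delta_t-Q(v)$. Thus (6) is equivalent to convexity in $e$, and (7) is the tangent-plane inequality for this convex function. $\square$

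I now construct the example. Fix any parameters with $0<r\le\alpha$, which means that the disease spreads when untreated but dies out under universal treatment. An *outbreak instance* consists of an integer $n$, a horizon $T>n$, a discount factor, an initial level $I_1=\varepsilon\in(0,r/(2b))$, and the reference treatments

$$\bar F_t=\varepsilon(r-b\varepsilon)/\alpha\ \text{ for }t\le n,\qquad\bar F_t=0\ \text{ for }t>n.$$

For $t\le n$ the reference path has $\bar I_t=\varepsilon\ge\bar F_t$. So for any $c$ and $w$, the budgets $M_t=c(w\bar F_t)$ are $w$-tight. Let $U(f)=J(0)-J(f)$ be the benefit of treating at the constant intensity $f$ in periods $1,\dots,n$.

**Theorem 3.** *Suppose $0<r\le\alpha$. Take finitely many intensities $f_j\in[0,1)$ and real numbers $\omega_j$ with $\sum_j\omega_j\varphi_1(f_j)>0$. Then some outbreak instance with $\delta<1$ has $\sum_j\omega_jU(f_j)>0$. In particular, Theorem 2 is false if $K$ is replaced by any $\kappa\in[0,1)$.*

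*Proof.* Set $\delta=1$ until the last step.

*Step 1: the untreated epidemic.* For $x\in(0,r/b)$, let $x_0=x$, $x_{j+1}=\Gamma(x_j)$, and $H_m(x)=\sum_{j<m}x_j$. The sequence $x_j$ increases to $r/b$, and its growth factors $g_j=x_{j+1}/x_j=1+r-bx_j$ lie in $[1,a_+]$. The elasticities $\eta_j=(x/x_j)\,dx_j/dx$ are positive and satisfy

$$\eta_0=1,\qquad\eta_{j+1}=\eta_j(1-bx_j/g_j),$$

so they decrease to zero. Moreover,

$$bxH_m'(x)=\sum_{j<m}bx_j\eta_j=\sum_{j<m}g_j(\eta_j-\eta_{j+1}).$$

As $m\to\infty$, therefore, $xH_m'(x)$ increases to a limit $W(x)$ with

$$1/b\le W(x)\le a_+/b. \tag{10}$$

Let $V(u)$ be an indefinite integral of $W(e^u)$. It is Lipschitz, and monotone convergence gives $H_m(x')-H_m(x)\to V(\log x')-V(\log x)$.

*Step 2: the funded periods.* Fix $n$ and put $q=1-a_+^{-n}$. For $t\le n$, as $\varepsilon\to0$, we have $I_t=O(\varepsilon)$ and $I_{t+1}=a_+I_t-fr\varepsilon+O(\varepsilon^2)$. Thus

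$$I_{n+1}=\varepsilon a_+^n(1-qf)+O(\varepsilon^2). \tag{11}$$

Since $J/s=\sum_{t\le n}I_t+H_{T-n}(I_{n+1})$, writing $u=\log(\varepsilon a_+^n)$ gives

$$\lim_{T\to\infty}U(f)/s=V(u)-V\big(u-\varphi_1(qf)\big)+O(\varepsilon). \tag{12}$$

*Step 3: choosing the instance.* Take $n$ so large that the numbers $h_j=\varphi_1(qf_j)$ satisfy $h\equiv\sum_j\omega_jh_j>0$. Because $V$ is Lipschitz, as $L\to\infty$,

$$\frac1L\int_{-2L}^{-L}\sum_j\omega_j\big[V(u)-V(u-h_j)\big]\,du=h\,\frac{V(-L)-V(-2L)}L+O(1/L).$$

By (10), the first term on the right is at least $h/b$. So the integrand exceeds $h/(2b)$ at arbitrarily negative values of $u$. By (12), some $\varepsilon$ gives $\lim_T\sum_j\omega_jU(f_j)>0$. The strict inequality holds for a large finite $T$, and then, by continuity, for some $\delta<1$.

For the last claim, take $f_1\in(0,1)$ and define $f_2$ by $\varphi_\kappa(f_2)=\varphi_\kappa(f_1)/2$. Convexity of $J$ in the variables $\varphi_\kappa(f_t)$ would imply $U(f_1)\le2U(f_2)$. But $\varphi_1\circ\varphi_\kappa^{-1}$ is strictly convex and vanishes at zero, so $\varphi_1(f_1)>2\varphi_1(f_2)$. Some outbreak instance therefore has $U(f_1)>2U(f_2)$. $\square$

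## 3 Application to $R$ groups with constant marginal costs

In this section $c^i(F)=p^iF$, so the ALS theorem applies and focusing is optimal. I first ask how much extra money makes equal division just as good. Groups are *identical* if they share all parameters, the treatment cost function, and the initial infection level. For $w<1$, define

$$\beta_\kappa=\frac Rw\,\varphi_\kappa^{-1}\!\left(\frac{\varphi_\kappa(w)}R\right),\qquad\text{so that}\qquad\beta_1=\frac{R\,[1-(1-w)^{1/R}]}w.$$

**Theorem 4.** *Suppose marginal costs are constant, the groups are identical, and Assumption 1 holds with $w<1$.*

*(a) Dividing the budgets $\beta_KM_t$ equally is feasible. Its social cost is no greater than that of the optimal plan with budgets $M_t$.*

*(b) If $0<r\le\alpha$ and $0<\beta<\beta_1$, then in some outbreak instance, dividing the budgets $\beta M_t$ equally is strictly worse than the optimal plan with budgets $M_t$.*

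*Proof.* (a) Equal division gives every group the intensity $g=\beta_Kw/R$, which satisfies $\varphi_K(g)=\varphi_K(w)/R$. Since $g<w$, this is feasible.

Any plan affordable with budgets $M_t$ has $\sum_if^i_t\le w$. A convex function that vanishes at zero is superadditive, so

$$\frac1R\sum_i\varphi_K(f^i_t)\le\frac{\varphi_K(w)}R=\varphi_K(g).$$

By Theorem 2 and (3), $J$ is convex and decreasing in the variables $\varphi_K(f_t)$. Jensen's inequality now gives $\sum_iJ(f^i)\ge RJ(g)$.

(b) Here $\varphi_1(w)-R\varphi_1(\beta w/R)>0$. Theorem 3 supplies an instance with $U(w)>RU(\beta w/R)$. The left side is the benefit of focusing $M_t$ on one group, and the right side is the benefit of dividing $\beta M_t$ equally. $\square$

The supremum of $\beta_\kappa$ over $R$ is $\varphi_\kappa(w)/w$, so the extra budget stays bounded however many groups there are. For example, let $\theta=0.2$, $\mu=0.1$, $\alpha=0.5$, and $w=1/2$. The worst-case factor, over all numbers of groups, horizons, discount factors, common initial levels, and $w$-tight budget paths, lies between 1.38 and 1.52. As periods shorten it tends to $2\log2$.

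When groups differ, the natural alternative to global optimization is the marginal rule (4). Increasing returns can lead this rule to the wrong group, but Theorem 2 limits the loss. Define

$$\psi_\kappa(f)=(1-f)^\kappa\varphi_\kappa(f),\qquad\rho_\kappa=\frac{\varphi_\kappa^{-1}(\psi_\kappa(w))}w,\qquad\text{so that}\qquad\rho_1=\frac{1-(1-w)^{1-w}}w.$$

**Theorem 5.** *Suppose marginal costs are constant and Assumption 1 holds with $w<1$. The groups may differ in every respect.*

*(a) Every plan that obeys the marginal rule with budgets $M_t$ has social cost no greater than that of the optimal plan with budgets $\rho_KM_t$.*

*(b) Fix $\mu,\theta,N,\alpha$ with $0<r\le\alpha$, and let $\rho\in(\rho_1,1]$. There is a $w$-tight instance, with two groups sharing these four parameters, in which a plan obeying the marginal rule is strictly worse than a plan with budgets $\rho M_t$.*

*Proof.* (a) Let $f$ obey the marginal rule, and let $\hat f$ be affordable with budgets $\rho_KM_t$. Then $\sum_if^i_t=w$ and $\sum_i\hat f^i_t\le\rho_Kw$. Since $p^i\bar F^i_t=M_t/w$, condition (4) says that $\pi^i_t\bar F^i_t\le\ell_tM_t/w$, with equality when $f^i_t>0$. Sum (7) over the groups. Using $\psi_K(0)=0$ and $(1-f^i_t)^K\le1$, we get

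$$\sum_iJ^i(\hat f^i)-\sum_iJ^i(f^i)\ \ge\ \sum_t\frac{\ell_tM_t}w\left[\sum_i\psi_K(f^i_t)-\sum_i\varphi_K(\hat f^i_t)\right].$$

The ratio

$$\frac{\psi_K(f)}f=\int_0^1\left(\frac{1-f}{1-uf}\right)^Kdu$$

decreases in $f$, so $\sum_i\psi_K(f^i_t)\ge\psi_K(w)$. By superadditivity, $\sum_i\varphi_K(\hat f^i_t)\le\varphi_K(\rho_Kw)=\psi_K(w)$. Every bracket is therefore nonnegative.

(b) The instance is constructed in the Appendix. $\square$

## 4 Extension to rising marginal costs

Assume now that each treatment cost function is twice continuously differentiable on $(0,\infty)$. Regard a group's social cost as a function of the amounts $y_t=c(F_t)\in[0,M_t]$ spent on it.

If this function is convex for every group, the authority's problem is a convex program. The marginal rule is its first-order condition, and so is sufficient for optimality. By Jensen's inequality, equal division among identical groups is then optimal.

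Put $\chi=c''/c'$. Along a straight line in spending, if $F_t>0$ has velocity $v_t$, it has acceleration $-\chi(F_t)v_t^2$. The second derivative of $J$ along the line is therefore

$$\sum_t\pi_t\,\chi(F_t)\,v_t^2-Q(v). \tag{13}$$

**Theorem 6.** *Suppose Assumption 1 holds with $w<1$.*

*(a) Social cost is convex in spending if*

$$\frac{Fc''(F)}{c'(F)}\ge K\,\frac w{1-w}\quad\text{for all }F>0.$$

*(b) If $0<r\le\alpha$ and $c(F)=F^k$ with $0\le k-1<w/(1-w)$, then social cost is not convex in spending in some outbreak instance.*

*Proof.* (a) Since $F_t\le w\bar F_t$, we have $F_t/\Delta_t\le w/(1-w)$, and hence $\chi(F_t)\ge K/\Delta_t$. By (6), expression (13) is nonnegative wherever spending is positive in every funded period. Convexity extends to the boundary by continuity.

(b) A share $x$ of the budget buys the intensity $wx^{1/k}$. At $x=1$, the second derivative of $\varphi_1(wx^{1/k})$ is

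$$\frac w{k^2(1-w)}\left[\frac w{1-w}-(k-1)\right]>0.$$

So there are two shares in $(0,1)$ at which the average of this function exceeds its value at their midpoint. By Theorem 3, the same is true of $U(wx^{1/k})$ in some outbreak instance. The benefit is then not concave in spending, so social cost is not convex. $\square$

Equal division can be optimal without convexity. For identical groups with $c(F)=F^k$ and $w<1$, the proof of Theorem 4 gives a direct test. Equal division is optimal whenever equal shares maximize $\sum_i\varphi_K(wx_i^{1/k})$ subject to $x_i\ge0$ and $\sum_ix_i=1$. If $0<r\le\alpha$, it fails in some outbreak instance whenever equal shares do not maximize $\sum_i\varphi_1(wx_i^{1/k})$.

The threshold in Theorem 6 becomes infinite as $w\to1$. At $w=1$, complete focus itself can survive arbitrarily steep costs. In the next theorem the infection levels are fixed before the cost function is chosen, so marginal cost may rise by any factor over the relevant range.

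**Theorem 7.** *Take $R$ identical groups with $0<r\le\alpha$ and initial infection $\varepsilon\in\big(0,\,r/((R+1)b)\big)$. Let $c'(0)>0$, and let the budget be $c(F^\circ)$ in every period, where $F^\circ=\varepsilon(r-b\varepsilon)/\alpha$. Then Assumption 1 holds with $w=1$. For every $n$ there are $T_0$ and $\delta_0<1$ such that, whenever $T\ge T_0$ and $\delta\ge\delta_0$, every optimal plan spends the whole budget on one and the same group in periods $1,\dots,n$.*

*Proof.* The reference path is $\bar I_t=\varepsilon\ge F^\circ$, so the budgets are 1-tight. Put $D=r/b-2\varepsilon>0$. Equation (5) becomes

$$d_{t+1}=G(d_t)+\alpha(F^\circ-F_t),\qquad G(d)=d\,(1+bD-bd).$$

The map $G$ is increasing on $[0,N-\varepsilon]$, and its iterates from any point of $(0,D]$ rise to $D$.

Let $P=c'(F^\circ)/c'(0)$ and $d^*=\min\{\alpha F^\circ/2,\,D\}$. Choose an integer $m$ with

$$\frac{m-n}2>\frac{Pa_+}{bd^*}.$$

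Then choose $\eta>0$ so small that $P\eta\le F^\circ/2$, and that any group with $F^\circ-\eta<F_t\le F^\circ$ for all $t\le m$ has $I_t\le r/(2b)$ for all $t\le m$. This is possible by continuity, since $\varepsilon<r/(2b)$.

*Step 1: some group receives nearly everything.* Suppose every group has $F_t\le F^\circ-\eta$ for some $t\le m$. Then every group has $d_{m+1}\ge\min\{\alpha\eta,D\}$. Total infection is therefore bounded below by a sequence that does not depend on the plan and converges to

$$R(\varepsilon+D)=R(r/b-\varepsilon).$$

Focusing permanently on one group keeps total infection at or below $\varepsilon+(R-1)r/b$. This is strictly smaller, because $(R+1)\varepsilon<r/b$.

The share of the discount weights that falls on any fixed initial stretch of periods tends to zero as $T\to\infty$ and $\delta\to1$. For suitable $T_0$ and $\delta_0$, therefore, every optimal plan has a group $A$ with $F^A_t>F^\circ-\eta$ for all $t\le m$. Increase $T_0$ and $\delta_0$ if necessary so that $T_0>m$ and $\delta_0^m\ge1/2$.

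*Step 2: the other groups receive nothing.* For any other group $B$, convexity of $c$ and the budget constraint give

$$c'(0)F^B_1\le c(F^\circ)-c(F^\circ-\eta)\le\eta\,c'(F^\circ).$$

So $F^B_1\le F^\circ/2$, and $d^B_t\ge d^*$ for all $t\ge2$. Theorem 1 then gives $\lambda^B_{t+1}\le a_+/(bd^*)$ for all $t\ge1$.

In group $A$ we have $a_t\ge1$ for $t\le m$. Hence, for $t\le n$,

$$\lambda^A_{t+1}\ge\sum_{j=0}^{m-n}\delta^j\ge\frac{m-n}2>P\lambda^B_{t+1}.$$

It follows that

$$\frac{\pi^A_t}{c'(F^A_t)}\ge\frac{\pi^A_t}{c'(F^\circ)}>\frac{\pi^B_t}{c'(0)}\ge\frac{\pi^B_t}{c'(F^B_t)}.$$

The marginal rule forces $F^B_t=0$ for all $t\le n$, and the whole budget goes to $A$. $\square$

In Theorem 7 the required patience depends on the cost function. The last result holds the discount factor fixed, and it is exact at every period length. For a group with $r>0$, define

$$I_*=\max\{0,(r-\alpha)/b\},\qquad\Lambda=\Gamma'(I_*)=1+\min\{r,\,2\alpha-r\}.$$

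The level $I_*$ is the long-run infection under universal treatment. Say that $c$ *guarantees convexity* if the group's social cost is convex in spending for every horizon, every $I_1\in[I_*,N]$, and all 1-tight budgets.

**Theorem 8.** *Fix $\delta\in(0,1)$ and a group with $r>0$.*

*(a) If $\delta\Lambda^2<1$, then $c$ guarantees convexity whenever*

$$\frac{c''(F)}{c'(F)}\ \ge\ \chi^*\equiv\frac{2\alpha\theta\delta}{N\,(1-\Lambda\sqrt\delta)^2}\quad\text{for all }F>0.$$

*No smaller constant suffices: $c(F)=e^{\gamma F}-1$ does not guarantee convexity if $0<\gamma<\chi^*$.*

*(b) If $\delta\Lambda^2>1$, no twice continuously differentiable cost function guarantees convexity.*

*Proof. Sufficiency.* Put $\xi=\Lambda\sqrt\delta<1$. The map $\Gamma(I)-\alpha I$ is increasing and fixes $I_*$, so every feasible path stays at or above $I_*$. Thus $a_t\le\Lambda$. Since $\delta\Lambda<1$, also $\lambda_t\le1/(1-\delta\Lambda)$. Using $\Lambda+a_t\ge\xi$, we obtain

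$$\frac{\delta a_t^2}\xi+1-\xi=1-\frac{\delta(\Lambda^2-a_t^2)}\xi\le1-\delta\Lambda+\delta a_t\le\frac{\lambda_t}{\lambda_{t+1}}.$$

By Cauchy–Schwarz, $z_{t+1}^2\le a_t^2z_t^2/\xi+\alpha^2v_t^2/(1-\xi)$. With $E_t=\delta^{t-1}\lambda_tz_t^2$, these two inequalities give

$$E_{t+1}+(1-\xi)\delta^{t-1}\lambda_{t+1}z_t^2\le E_t+\frac{\alpha^2}{1-\xi}\,\delta^t\lambda_{t+1}v_t^2.$$

Summing over $t<T$ yields $Q(v)\le\chi^*\sum_t\pi_tv_t^2$. So (13) is nonnegative, and convexity follows as in Theorem 6.

*Necessity.* Suppose $c$ guarantees convexity. Take any $I^\circ\in(I_*,r/b)$ whose slope $a=\Gamma'(I^\circ)$ satisfies $\delta a^2\le1$. Put $F^\circ=I^\circ(r-bI^\circ)/\alpha$, which lies in $(0,I^\circ)$. With $I_1=I^\circ$, the constant budget $c(F^\circ)$ is 1-tight, and spending all of it holds infection at $I^\circ$. By continuity of the Hessian, (13) is nonnegative at this plan for every $v$ and $T$.

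Fix $m\ge2$. Choose $v$ so that $z_t=\delta^{-t/2}$ for $2\le t\le m$ and $z_t=0$ otherwise; that is, $\alpha v_t=z_{t+1}-az_t$. Because $\delta a<1$, each $\lambda_t$ tends to $1/(1-\delta a)$ as $T\to\infty$. In the limit, nonnegativity of (13) reads

$$\chi(F^\circ)\Big[\delta^{-1}+(m-2)(\delta^{-1/2}-a)^2+a^2\Big]\ge2\alpha b\,(m-1).$$

Letting $m\to\infty$ gives

$$\chi(F^\circ)\,(1-a\sqrt\delta)^2\ge2\alpha b\delta. \tag{14}$$

As $I^\circ$ ranges over $(I_*,r/b)$, the slope $a$ ranges over $(1-r,\Lambda)$. In case (a), let $a\uparrow\Lambda$. The exponential cost has $\chi\equiv\gamma$, so (14) requires $\gamma\ge\chi^*$. In case (b), choose $a=\delta^{-1/2}$. The left side of (14) is then zero, a contradiction. $\square$

## 5 Conclusion

Under tight budgets, the increasing returns to SIS treatment are at most logarithmic in the treatment shortfall, up to a correction that vanishes with the period length. This limits the value of the ALS prescription. When $w$ is small, marginal analysis loses little, equal division among identical groups loses little, and a small elasticity of marginal cost removes the nonconvexity. When $w=1$, a patient authority may focus however steeply marginal costs rise.

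The results have three limitations. First, for a fixed period length and $0<r\le\alpha$, I have shown only that the best constant in Theorem 2 lies between 1 and $K$. Theorems 4 to 6 inherit this gap. Second, the worst cases for those theorems involve small outbreaks, long horizons, and little discounting, so a particular endemic disease may be far from the bounds. Third, the proofs use the quadratic dynamics (1) and the independence of the groups, and they do not cover the general concave dynamics that ALS allow.

## References

**Anderson, Soren, Ramanan Laxminarayan, and Stephen W. Salant**, "Diversify or Focus? Spending to Combat Infectious Diseases When Budgets Are Tight," Discussion Paper 10-15, Resources for the Future, 2010. Revised version in *Journal of Health Economics*, 2012, *31* (4), 658–675. Assumption and footnote numbers refer to the 2010 version.

**Brandeau, Margaret L., Gregory S. Zaric, and Anke Richter**, "Resource Allocation for Control of Infectious Diseases in Multiple Independent Populations: Beyond Cost-Effectiveness Analysis," *Journal of Health Economics*, 2003, *22* (4), 575–598.

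**Duijzer, Lotty E., Willem L. van Jaarsveld, Jacco Wallinga, and Rommert Dekker**, "Dose-Optimal Vaccine Allocation over Multiple Populations," *Production and Operations Management*, 2018, *27* (1), 143–159.

**Gersovitz, Mark and Jeffrey S. Hammer**, "The Economical Control of Infectious Diseases," *The Economic Journal*, 2004, *114* (492), 1–27.

**Goldman, Steven Marc and James Lightwood**, "Cost Optimization in the SIS Model of Infectious Disease with Treatment," *Topics in Economic Analysis and Policy*, 2002, *2* (1), Article 4.

**Kingman, J. F. C.**, "A Convexity Property of Positive Matrices," *Quarterly Journal of Mathematics*, 1961, *12*, 283–284.

**Preciado, Victor M., Michael Zargham, Chinwendu Enyioha, Ali Jadbabaie, and George J. Pappas**, "Optimal Resource Allocation for Network Protection Against Spreading Processes," *IEEE Transactions on Control of Network Systems*, 2014, *1* (1), 99–108.

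**Roughgarden, Tim and Éva Tardos**, "How Bad Is Selfish Routing?," *Journal of the ACM*, 2002, *49* (2), 236–259.

**Rowthorn, Robert and Flavio Toxvaerd**, "The Optimal Control of Infectious Diseases via Prevention and Treatment," Discussion Paper 8925, Centre for Economic Policy Research, 2012.

**Rowthorn, Robert E., Ramanan Laxminarayan, and Christopher A. Gilligan**, "Optimal Control of Epidemics in Metapopulations," *Journal of the Royal Society Interface*, 2009, *6* (41), 1135–1144.

**Willems, Jan C.**, "Dissipative Dynamical Systems, Part I: General Theory," *Archive for Rational Mechanics and Analysis*, 1972, *45*, 321–351.

## Appendix: An instance in which the marginal rule picks the wrong group

This appendix proves Theorem 5(b), using the notation from the proof of Theorem 3. The condition $\rho>\rho_1$ means that $\varphi_1(\rho w)>(1-w)\varphi_1(w)$. We can therefore fix $n$ and $\gamma\in(0,1)$ such that, with $q=1-a_+^{-n}$,

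$$\gamma\,\varphi_1(q\rho w)>(1-qw)\,\varphi_1(qw). \tag{15}$$

Let $W^+$ and $W^-$ be the upper and lower limits of $W(x)$ as $x\downarrow0$. By (10), both are positive and finite.

Groups $A$ and $B$ are outbreak instances with this $n$ and initial levels $\varepsilon^A$ and $\varepsilon^B$. Set

$$s^A=\frac{1-qw}{W^+},\qquad s^B=\frac\gamma{W^-},\qquad p^i=\frac1{w\bar F^i_1}.$$

The budgets $M_t=1$ for $t\le n$ and $M_t=0$ afterward are then $w$-tight.

Consider the plan that spends everything on $A$. Under this plan, $I^i_{n+1}$ is a continuous positive function of $\varepsilon^i$ that tends to zero with $\varepsilon^i$, so it takes all small positive values. We may therefore let $\varepsilon^A,\varepsilon^B\to0$ along sequences for which $W(I^A_{n+1})\to W^+$ and $W(I^B_{n+1})\to W^-$. In the limits below, set $\delta=1$, send $T\to\infty$ first, and then move along these sequences.

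*Marginal benefits.* As $T\to\infty$, $\lambda_{n+1}=H'_{T-n}(I_{n+1})$ tends to $W(I_{n+1})/I_{n+1}$. For $t\le n$,

$$\lambda_{t+1}=\big(a_+^{n-t}+O(\varepsilon)\big)\lambda_{n+1}+O(1),\qquad\pi_t/p=sw\varepsilon(r-b\varepsilon)\lambda_{t+1}.$$

Applying (11) with intensities $w$ and $0$ gives

$$\pi^A_t/p^A\to wr\,a_+^{-t},\qquad\pi^B_t/p^B\to\gamma\,wr\,a_+^{-t}.$$

So the marginal benefit per dollar is eventually strictly higher in $A$ in all $n$ funded periods.

*Total benefits.* By (12), the benefit of this plan has upper limit at most

$$s^AW^+\varphi_1(qw)=(1-qw)\varphi_1(qw).$$

The benefit of spending only $\rho M_t$, all of it on $B$, has lower limit at least

$$s^BW^-\varphi_1(q\rho w)=\gamma\,\varphi_1(q\rho w).$$

By (15), the second benefit is eventually strictly larger.

These are finitely many strict inequalities. They hold for some fixed $\varepsilon^A$ and $\varepsilon^B$, then for a finite $T$, and then for some $\delta<1$. In that instance, spending everything on $A$ obeys the marginal rule and is strictly worse than spending the fraction $\rho$ of each budget on $B$. $\square$
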